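# Robust regularized regression with nearly Cauchy designs is intractable under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized regression estimators can combine full efficiency with a high breakdown point. We ask whether such robustness is available in time polynomial in the number $p$ of covariates. We consider standard normal errors and designs in which every linear combination of the covariates is nearly Cauchy distributed. For these designs an exhaustive search has the oracle property and dimension-free error at any fixed contamination level below one half. Assuming the randomized exponential time hypothesis, we show that no polynomial-time estimator comes close. For each such estimator there are $c>0$ and, for infinitely many $p$, a design of this kind on which a fraction $p^{-c}$ of independent outliers defeats it. For some sparse coefficient vector it selects the wrong variables, and for another it is essentially no more accurate than the zero vector. The outliers may be leverage points, and no equivariance is assumed. The proof uses an entropy inequality to hide one sparse vector in a subspace that is otherwise well spread in the $\ell_1$ sense.

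**Keywords**

Regularized regression, variable selection, robustness, anti-concentration, computational complexity

## 1 Introduction

Outliers distort both the fitted coefficients of a regression and the choice of variables. A useful procedure should resist them, lose nothing on clean data, and be computable. Consider the model

$$Y_i=\mathbf X_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1}$$

with sparse $\beta\in\mathbb R^p$. Karunamuni, Kong and Tu [1] pursue the first two goals for fixed $p$ through adaptively weighted penalized least squares. Once the weights are known, their lasso version is a convex program. The weights, however, come from high-breakdown initial fits. Those authors observe that the penalty can itself determine the breakdown point, study the effect of collinearity by simulation, and call for a high-dimensional theory. Related estimators appear in [2–5].

This leads to the question whether any fast procedure can supply the required robustness as $p$ grows. The breakdown point cannot be the criterion, because the zero estimator never breaks down. Also, a negative answer is convincing only if the design poses no statistical difficulty. The relevant condition is anti-concentration: no linear combination of the covariates should often be small relative to its typical size.

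Polynomial-time robust estimators are known for Gaussian designs [6] and for designs whose moment bounds or anti-concentration have sum-of-squares certificates [7,8]. In the other direction, Bernholt [9] proved that particular estimators are hard to compute exactly. Hardt and Moitra [10] obtained hardness of robust subspace recovery from the small set expansion hypothesis. Lower bounds for restricted classes of algorithms are given in [6,11,12].

The closest results are those of Bhattiprolu et al. [13], on finding a sparse vector in a real subspace, and of Kudria and Luo [14], on decoding lattices and finite-field codes far inside the unique decoding radius. The results on subspaces and codes count exact zeros. They do not control the sizes of the nonzero entries, and hence do not yield anti-concentration. Bhattiprolu et al. identify such analytic versions of sparsity as a major open direction.

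We prove hardness for designs that have, up to a vanishing error, the anti-concentration of the Cauchy law in every direction. The outliers are independent and form a polynomially small fraction of the data, and the sample size may be any polynomial in $p$. The result assumes the randomized exponential time hypothesis. It covers all polynomial-time estimators, penalized or not.

Section 2 describes the designs and what is statistically possible for them. Section 3 presents the main result and the construction, and Section 4 discusses their scope. The theorems are stated in Appendix 1 and proved in the Supplementary Material.

## 2 Regression with nearly Cauchy designs

### 2.1 The model

Let $P_{G,\beta}$ be the law of $(\mathbf X,Y)$ in (1) when $\mathbf X\sim G$ and the error is independent $N(0,1)$. The data are iid from a member of

$$\mathcal N(G,\beta,\varepsilon)=\{(1-\varepsilon)P_{G,\beta}+\varepsilon F: F\text{ any law on }\mathbb R^{p+1}\}.$$

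Write $\|\cdot\|$ for the Euclidean norm. We say that $G\in\mathcal G_p(\omega)$ if, for every $\Delta\ne0$, the law of $\mathbf X^T\Delta$ is within total variation distance $\omega$ of a centered Cauchy law whose scale $s_G(\Delta)$ satisfies

$$p\|\Delta\|\le s_G(\Delta)\le p^3\|\Delta\|.\tag{2}$$

Thus collinearity is at most polynomial, and the units make a coefficient of size one a strong signal. For all $y\in\mathbb R$ and $x>0$,

$$P\{|\mathbf X^T\Delta-y|\le x\,s_G(\Delta)\}\le 2x/\pi+\omega.\tag{3}$$

### 2.2 Oracle and efficiency properties

Fix $\varepsilon_0<1/2$, put $a_0=(1/2-\varepsilon_0)/4$, and choose $r_0\ge2$ with $P(|e|>r_0)\le a_0$. Call a coefficient vector *acceptable* if at least half of its residuals lie in $[-r_0,r_0]$. Find an acceptable vector with the fewest nonzero entries, using zero if there is none. Refit by least squares on its support, and keep the refit if it is acceptable. Denote the result by $\hat\beta_n$.

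This is a sparse version of least median of squares [2], followed by an efficient step in the spirit of [1,3]. Theorem 1 shows that $s_G(\hat\beta_n-\beta)$ is bounded by a constant under contamination $\varepsilon_0$, even when $p>n$. If the nonzero coefficients are not too small, then $\hat\beta_n$ selects the correct variables and, on clean data, equals the oracle least squares estimator. The argument is classical, and we include it as a benchmark.

### 2.3 Computational setting

A *polynomial-time estimator* is a randomized algorithm that, for some constant $A$, takes $p$ as input, requests at most $p^A$ observations rounded to at most $p^A$ binary places, and returns a rational vector within $p^A$ steps. Its selected variables are the nonzero coordinates.

The *randomized exponential time hypothesis* (ETH) [15] states that, for some $\lambda>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas in $v$ variables in time $O(2^{\lambda v})$. Calabro et al. [16] proved that it implies the same assertion, with another $\lambda>0$, for formulas promised to have at most one satisfying assignment.

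## 3 Robustness properties of polynomial-time estimators

### 3.1 Main result

Assume ETH, and fix a polynomial-time estimator $T$ and $\gamma\in(0,1)$. For infinitely many $p$, Theorem 2 gives a design with $\omega=O((\log p)^{-1/2})$ on which contamination $p^{-c}$ causes two failures, each with probability at least $1-\gamma$. For some sparse $\beta\in\{0,1\}^p$, the selected set is wrong. For some sparse $\beta$ with $\|\beta\|\ge1/2$,

$$\|T-\beta\|>(1-\gamma)\|\beta\|.$$

On the same distributions, $\hat\beta_n$ has error $O(1/p)$ from $O(\sqrt p\log p)$ observations.

The theorem applies to the procedure of [1] whenever its initial estimates, weights, tuning and final fit are computed in polynomial time. A penalty may keep such an estimate bounded, but it cannot guarantee appreciably better accuracy than ignoring the data.

### 3.2 Construction

Fix $\delta,\tau\in(0,1/2)$ and integers $q,w$. Put

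$$Q=2^q,\qquad N=wQ,\qquad t=\lfloor\tau w\rfloor,\qquad B=\lceil\delta w\rceil.$$

The set $\Omega=\{1,\dots,w\}\times\{0,1\}^q$ consists of $w$ *blocks* of size $Q$. A *word* is a subset with one element in each block, and we identify it with its indicator vector. Words correspond to assignments of $qw$ Boolean variables. Let $\Psi$ be a 3-CNF formula in these variables with exactly one satisfying word $z^*$.

Draw independent uniformly random maps $\phi_1,\dots,\phi_q$ from $\Omega$ to $\{1,\dots,B\}$. Let $H$ be the $qB\times N$ matrix whose rows are the indicators of the sets $\phi_l^{-1}(j)$, and put $b=Hz^*$. For small $\delta$, there are few enough possible values of $b$ to try them all.

Let $V$ be the space of real functions $\Lambda$ on the subsets $\sigma\subset\Omega$ of size at most $t$ that satisfy the following conditions.

**V1.** $\Lambda(\sigma)=0$ if $\sigma$ has two elements in one block or falsifies a clause of $\Psi$.

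**V2.** For $|\sigma|<t$, the vector $\zeta(u)=\Lambda(\sigma\cup\{u\})$ has every block sum equal to $\zeta_0=\Lambda(\sigma)$, and $H\zeta=\zeta_0b$.

We call $\zeta$ the *fibre* over $\sigma$. A tuple $\mathbf u\in\Omega^t$ is evaluated through its set of entries, and $\|\Lambda\|_1=\sum_{\mathbf u\in\Omega^t}|\Lambda(\mathbf u)|$.

The function $\chi(\sigma)=I(\sigma\subset z^*)$ belongs to $V$. It is nonzero on only $w^t$ tuples, a fraction $Q^{-t}$. All other tuples are called *clean*. Theorem 3 says that every $\Lambda\in V$ with $\Lambda(\emptyset)=0$ keeps a fixed share of its mass on the clean tuples, even after exponentially more than $w^t$ of them are deleted. Each observation will be a combination of many random tuples with Cauchy coefficients. Most observations then avoid the support of $\chi$ while still measuring every such $\Lambda$ accurately.

Several ingredients are borrowed. The space $V$ is a signed Sherali–Adams relaxation [17]. Tensorized code constraints are used in [13], and the null space property of $H$ is from [18]. Taking $t$ large enough for repeated entries to matter resembles birthday repetition [19]. Conditioning to remove dependence follows [20], and Cauchy coefficients were used to measure $\ell_1$ norms in [21]. The new step is the entropy inequality (S7).

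## 4 Concluding remarks

Under ETH, dimension-free anti-concentration in the sense of (3) suffices for efficient and highly robust regression, but not for computing it. Fast procedures therefore need further assumptions on the design or on the outliers.

The result has limits. It concerns worst-case designs and infinitely many $p$, and the exponent $c$ is very small and depends on the running time of the estimator. It does not affect the fixed-$p$ theory of [1]. Our designs are heavy tailed, and the proof relies on the $\ell_1$ norm. We prove nothing about designs whose kurtosis is bounded uniformly in $p$.

## Appendix 1

**Theorem 1.** For each $\varepsilon_0<1/2$ there is $C$ with the following property. Let $p\ge2$ and $G\in\mathcal G_p(a_0)$, let $\beta$ have at most $k\ge1$ nonzero entries, and let $n\ge Ck\log p$. Under any law in $\mathcal N(G,\beta,\varepsilon_0)$, with probability at least $1-3\exp(-n/C)$:

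(i) $s_G(\hat\beta_n-\beta)\le C$ and $\|\hat\beta_n-\beta\|\le C/p$, where $s_G(0)=0$.

(ii) If all nonzero $|\beta_j|$ exceed $C/p$, then $\hat\beta_n$ has the support of $\beta$. If also there is no contamination, it equals least squares on that support.

**Theorem 2 (main result).** Assume randomized ETH. Let $T$ be a polynomial-time estimator and let $\gamma\in(0,1)$. There are $c,C>0$ such that, for infinitely many $p$, some $G\in\mathcal G_p(C/\sqrt{\log p})$ has both of the following properties. In each, $\beta$ has at most $\sqrt p$ nonzero entries.

(i) *Selection.* For some $\beta\in\{0,1\}^p$ and some law in $\mathcal N(G,\beta,p^{-c})$,

$$P(\operatorname{supp}T=\operatorname{supp}\beta)\le\gamma.$$

(ii) *Estimation.* For some $\beta$ with $1/2\le\|\beta\|\le p^{1/4}$ and some law in $\mathcal N(G,\beta,p^{-c})$,

$$P\{\|T-\beta\|\le(1-\gamma)\|\beta\|\}\le\gamma.$$

**Theorem 3.** For all $\delta,\tau\in(0,1/2)$ there is $\eta\in(0,1)$ such that, for sufficiently large $q$ and then all sufficiently large $w$, the following holds with probability at least $3/4$ over $H$. For every uniquely satisfiable $\Psi$, every $\Lambda\in V$ with $\Lambda(\emptyset)=0$, and every $\mathcal E\subset\Omega^t$ with $|\mathcal E|\le e^{\eta t/2}w^t$,

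$$\sum_{\mathbf u\text{ clean},\ \mathbf u\notin\mathcal E}|\Lambda(\mathbf u)|\ \ge\ c_0\|\Lambda\|_1,\qquad c_0=\frac{\eta}{6q}.$$

## Supplementary Material

### S1 Proof of Theorem 1

Consider the sets $\{(\mathbf x,y):|y-\mathbf x^T\beta'|\le r_0\}$, where $\beta'$ has at most $k$ nonzero entries. They form at most $p^k$ classes of VC dimension $O(k)$. For large $C$, their empirical and true probabilities therefore differ by at most $a_0$, with probability at least $1-2\exp(-n/C)$.

On this event $\beta$ is acceptable, because $1-\varepsilon_0-2a_0>1/2$. Hence $\hat\beta_n$ is acceptable and has no more nonzero entries than $\beta$. If $\Delta=\hat\beta_n-\beta\neq0$, then (3) gives

$$\tfrac12-a_0\le\varepsilon_0+a_0+\frac{2r_0}{\pi s_G(\Delta)}.$$

Thus $s_G(\Delta)\le r_0/(\pi a_0)$, and (2) proves (i).

Under the condition in (ii), the support of $\hat\beta_n$ contains that of $\beta$, so the two are equal. The same holds for the vector before refitting. The sample design has full rank on this support, since otherwise acceptable vectors on it would be unbounded. On clean data, the refit has mean squared residual at most $n^{-1}\sum e_i^2$. This is at most 2 with probability at least $1-\exp(-n/7)$, and Markov's inequality then makes the refit acceptable. ∎

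### S2 Properties of the matrix $H$

Write $y_D$ for the restriction of $y\in\mathbb R^\Omega$ to $D\subset\Omega$. For $\theta\in(0,1)$ put

$$\rho(\theta)=\tfrac{\delta}{2}\,8^{-8/\theta}\le\theta.$$

It is important that $\rho(\theta)$ does not depend on $q$.

**Lemma 1.** Fix a finite set $\Theta\subset(0,1)$. For large $q$ and then large $w$, the following hold with probability at least $3/4$, for all $\theta\in\Theta$ and $|D|\le\rho(\theta)w$.

(a) Two distinct elements of $\Omega$ share at most two rows of $H$.

(b) At least $(1-\theta)q|D|$ rows contain exactly one element of $D$.

(c) If $Hy=0$, then $\|y_D\|_1\le\theta\|y\|_1$.

*Proof.* Part (a) fails with probability at most $N^2q^3/B^3$, which tends to zero with $w$.

Let $|D|=k\le2\rho(\theta)w$, and expose the $qk$ values $\phi_l(u)$, $u\in D$, in turn. Each repeats an earlier value of the same map with conditional probability at most $k/B$. For $q\ge8/\theta$, the probability that some $k$-set has at least $\theta qk/4$ repeats is at most

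$$\left[\frac{e2^qw}{k}\,2^q\Big(\frac kB\Big)^{\theta q/4}\right]^k\le\left[\frac e\delta\,4^q\Big(\frac kB\Big)^{\theta q/8}\right]^k\le\Big(\frac{e2^{-q}}{\delta}\Big)^k.$$

The sum over $k\ge1$ is small for large $q$. So every such set meets at least $(1-\theta/4)qk$ rows, which gives (b).

For (c) we use the following result of [18]. Suppose a zero-one matrix has $q$ ones per column, and every set $D$ of at most $2k$ columns meets at least $(1-\theta')q|D|$ rows, where $\theta'<1/2$. Then each null vector has at most a fraction $2\theta'/(1-2\theta')$ of its $\ell_1$ mass on any $k$ coordinates. Take $\theta'=\theta/4$. ∎

Set

$$\theta_0=\tau/400,\qquad\kappa=\rho(\theta_0)/50,\qquad a=(\kappa/72)^2,\qquad\eta=\kappa/5.$$

We assume the conclusions of Lemma 1 for $\theta_0$ and for three further values $a_1,\theta,\alpha^2$, chosen in Lemma 3. All four depend only on $\delta$ and $\tau$. Throughout, $w$ is large, so that $\tau w/2\le t\le w/2$.

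Until the end of the proof of (S7), fix a nonzero $\Lambda\in V$ satisfying

$$\sum_{\mathbf u\in(z^*)^t}\Lambda(\mathbf u)=0.\tag{S1}$$

Let $(u_1,\dots,u_t)$ have the exchangeable law $\mu=|\Lambda|/\|\Lambda\|_1$. Given the other entries, any one entry has law $|\zeta|/\|\zeta\|_1$, where $\zeta$ is the fibre over their set $\sigma$. By V2,

$$\zeta(u)=\zeta_0\ \text{ for }u\in\sigma,\qquad\|\zeta\|_1\ge w|\zeta_0|.\tag{S2}$$

### S3 Little mass lies near any central word

Let $\mathcal C$ be the set of $\xi\in\mathbb R^\Omega$ with all block sums 1 and $H\xi=b$. Let $\nu(z)$ be the $\ell_1$ distance from $z$ to $\mathcal C$. Call a word *central* if changing one block lowers $\nu$ by at most 1.

Every word $z$ is within $\ell_1$ distance $2\nu(z)$ of a central word. To find one, minimize $\nu(z')+\frac12\|z'-z\|_1$ over words $z'$.

**Lemma 2.** Let $z$ be central and $k\le t/2$. The probability that at most $\kappa w$ of the entries $u_{k+1},\dots,u_t$ lie outside $z$ is at most $e^{-\kappa w}$.

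*Proof.* Let $m_j$ be the probability that the whole tuple has exactly $j$ distinct elements outside $z$. Put $J=\lfloor\rho(\theta_0)w/2\rfloor$.

*Growth for $1\le j\le J$.* Take a $(t-1)$-tuple whose elements outside $z$ form a set $D$ of size $j$, and let $\zeta$ be its fibre. Write $I$ and $O$ for the $\ell_1$ masses of $\zeta$ on and off $z\cup D$. On a block containing $u\in D$, the fibre equals $\zeta_0$ at $u$ and zero elsewhere. The other block sums then give

$$I\le w|\zeta_0|+O,\qquad\|\zeta-\zeta_0z\|_1\le2j|\zeta_0|+2O.$$

Suppose $\zeta_0\ne0$ and rescale so that $\zeta_0=1$. Let $\xi\in\mathcal C$ be nearest to $z$. For $u\in D$, let $u'$ be the element of $z$ in the same block, and put

$$x=|\xi(u)-1|+|\xi(u')|,\qquad x'=|\xi(u)|+|\xi(u')-1|.$$

Then $x+x'\ge2$, and centrality gives $x-x'\ge-1$. Hence $x\ge1/2$. So the null vector $\zeta-\xi$ has mass at least $j/2$ on $2j$ coordinates. By Lemma 1(c),

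$$j/2\le\theta_0\|\zeta-\xi\|_1\le2\theta_0\|\zeta-z\|_1\le4\theta_0(j+O).$$

Undoing the scaling, $O\ge j|\zeta_0|/(16\theta_0)$. This is also true when $\zeta_0=0$. Since $j\le\theta_0w$, we obtain $I\le17\theta_0wO/j$.

Sum this inequality over all such $(t-1)$-tuples and all positions of the missing entry. On the left, every tuple contributing to $m_j$ occurs at least $t-j$ times. On the right, only tuples contributing to $m_{j+1}$ occur, each at most $j+1\le2j$ times. Therefore

$$(t-j)m_j\le34\theta_0w\,m_{j+1}.$$

As $t-j\ge\tau w/4$, it follows that $m_{j+1}\ge e\,m_j$.

*The case $j=0$.* Let $F$ be the restriction of $\Lambda/\|\Lambda\|_1$ to $z^t$. Let $\bar F$ be its mean, and let $E_l$ denote averaging over coordinate $l$. For the fibre over a tuple in $z^{t-1}$, the block sums give $\sum_{u\in z}|\zeta(u)-\zeta_0|\le O$. Replacing $\zeta_0$ by the mean of $\zeta$ on $z$ at most doubles the left side. Telescoping over coordinates yields

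$$\sum_{z^t}|F-\bar F|\le\sum_{l=1}^t\sum_{z^t}|F-E_lF|\le2m_1.$$

If $z=z^*$, then $\bar F=0$ by (S1). Otherwise $z$ falsifies a clause, so $F$ vanishes on at least $w^{t-3}$ tuples and $w^{t-3}|\bar F|\le2m_1$. In both cases $m_0\le4w^3m_1$.

*Conclusion.* The two estimates give $\sum_{j\le J/2}m_j\le6w^3e^{-J/2}$. Given that $\ell>J/2$ positions hold entries outside $z$, these positions form a uniformly random set. By Hoeffding's inequality for sampling without replacement, the probability that at most $\ell/4$ of them exceed $k$ is at most $e^{-\ell/8}$. Since $\kappa w\le J/8$, the required probability is at most $6w^3e^{-J/2}+e^{-J/16}\le e^{-\kappa w}$. ∎

### S4 Low entropy forces the fibres to resemble words

Write $\operatorname{Ent}$ for Shannon entropy. For $0\le l<t$, let $\pi_l$ be the conditional law of $u_{l+1}$ given $u_1,\dots,u_l$, and put $h_l=E\operatorname{Ent}(\pi_l)$. Then $h_l$ is nonincreasing and $\operatorname{Ent}(\mu)=\sum_lh_l$.

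Condition on $u_1,\dots,u_l$ and fix $u\in\Omega$. By (S2), the probability that $u$ occurs at a given later position and also elsewhere is at most $1/w$. The events that $u$ occurs only at a given position are disjoint. Summing over the later positions gives $(t-l)\pi_l(u)\le1+(t-l)/w$. Thus

$$\pi_l(u)\le\frac2{t-l},\qquad\log w-h_l\le\log\frac{2w}{t-l}.\tag{S3}$$

From now on, $\zeta$ is the random fibre over $u_1,\dots,u_{t-1}$, rescaled so that $\|\zeta\|_1=w$ and $0\le\zeta_0\le1$.

**Lemma 3.** Let $q$ be large enough in terms of $\delta$ and $\tau$. If $\operatorname{Ent}(\mu)\le t(\log w+1)$, then there are $k\le t/2$ and a central word $Z$, depending only on $U=(u_1,\dots,u_k)$, such that $E\|\zeta-Z\|_1\le aw$.

*Proof.* In this proof, $C$ denotes constants depending only on $\tau$. Let $\theta\le\tau/20$ be a constant to be fixed in Step 3, and put $\alpha=\rho(\theta)$ and $m=\lfloor\alpha w\rfloor$.

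*Step 1: choice of $k$.* By (S3), $\sum_l(\log w-h_l)_+\le Ct$. The hypothesis then gives $\sum_l(h_l-\log w)_+\le Ct$. Monotonicity and (S3) now imply $|h_l-\log w|\le C$ for $t/4\le l\le t/2$. Cutting this range into intervals of length $m$, we find $k\ge t/4$ with $k+m\le t/2$ and $h_k-h_{k+m}\le C\alpha$.

Put $\pi=\pi_k$ and $\mathbf v=(u_{k+1},\dots,u_{k+m})$. Then

$$E\,\mathrm{KL}\{\mathcal L(\mathbf v\mid U)\,\|\,\pi^{\otimes m}\}=mh_k-\sum_{l=k}^{k+m-1}h_l\le C\alpha m.\tag{S4}$$

For $K>1$ let $S_K=\{u:\pi(u)\ge1/(Kw)\}$, so that $|S_K|\le Kw$. By (S3), the variable $\log\{8/(\tau w\pi(u_t))\}$ is nonnegative, and its mean is at most $C$. Markov's inequality gives

$$E\|\zeta_{S_K^c}\|_1=w\,P(u_t\notin S_K)\le Cw/\log K.\tag{S5}$$

*Step 2: the identity in (S2) extends to most of $\pi$.* Choose $K$ so that the bound in (S5) is at most $\alpha^3w$. Condition on $U$. Let $\mathcal K$ consist of all $\xi\in\mathbb R^\Omega$ with a common block sum $\xi_0$ and

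$$H\xi=\xi_0b,\qquad\|\xi\|_1\le w,\qquad\|\xi_{S_K^c}\|_1\le\alpha^2w.$$

Unconditionally, $P(\zeta\notin\mathcal K)\le\alpha$. Define

$$\psi_\xi(u)=\min\{1,|\xi(u)-\xi_0|\},\qquad\Phi(\mathbf v)=\sup_{\xi\in\mathcal K}\Big\{\pi(\psi_\xi)-\frac1m\sum_{l=1}^m\psi_\xi(v_l)\Big\}\ge0.$$

First suppose the $v_l$ are iid from $\pi$. By symmetrization [22],

$$E\Phi\le\frac2m\,E\sup_{\xi\in\mathcal K}\sum_l\epsilon_l\psi_\xi(v_l),$$

where the $\epsilon_l$ are independent signs. Discard the terms that repeat an earlier $v_l$. By (S3), their expected number is at most $C\alpha m$.

Let $D$ be the set of sampled elements. For $u\in D$, call a row *private* to $u$ if it meets $D$ only in $u$, and let $q_u$ be the number of such rows. By Lemma 1(b), at most $2\theta m$ elements have $q_u<q/2$. Discard these too, leaving a set $D'$. Each discarded term contributes at most 1.

By the contraction inequality [22], the remaining terms contribute at most

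$$E\sup_{\xi\in\mathcal K}\sum_{u\in D'}\epsilon_u(\xi(u)-\xi_0)\le\sqrt m+E\sup_{\xi\in\mathcal K}\sum_{u\in D'}\epsilon_uy(u),$$

where $y=\xi-\xi_0z^*$. Here $Hy=0$ and $\|y\|_1\le2w$. Also, $y$ has mass at most $\alpha^2w$ outside $S^+=S_K\cup z^*$.

For $v\notin D$, let $n_{uv}$ count the rows private to $u$ that contain $v$. Then $n_{uv}\le2$ and $\sum_un_{uv}\le q$. Averaging the equations $Hy=0$ over the private rows of each $u$ gives

$$\sum_{u\in D'}\epsilon_uy(u)=-\sum_{v\notin D}g(v)y(v),\qquad g(v)=\sum_{u\in D'}\frac{\epsilon_un_{uv}}{q_u}.$$

The function $g$ does not depend on $\xi$, and it satisfies $|g(v)|\le2$ and $Eg(v)^2\le8/q$. Hence the set $D''=\{v\in S^+\setminus D:|g(v)|>\alpha^2\}$ has expected size at most $16Kw/(q\alpha^4)$. For large $q$,

$$P\{|D''|>\rho(\alpha^2)w\}\le\alpha^2.$$

Off this event, split the sum over the complement of $S^+$, over $S^+\setminus D''$, and over $D''$. Applying Lemma 1(c) to the last part gives

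$$\Big|\sum_{v\notin D}g(v)y(v)\Big|\le2\alpha^2w+2\alpha^2w+4\alpha^2w$$

for every $\xi\in\mathcal K$. The sum never exceeds $4w$, so its expected supremum is at most $12\alpha^2w$. Collecting terms, $E\Phi\le C\theta$ in the iid case.

Changing one $v_l$ changes $\Phi$ by at most $1/m$. In the iid case, therefore, $\log E\exp\{x(\Phi-E\Phi)\}\le x^2/(8m)$ for all $x$. By the variational formula for relative entropy [22], passing to another law of $\mathbf v$ increases $E\Phi$ by at most $\sqrt{\mathrm{KL}/(2m)}$. With (S4), this gives $E\Phi\le C\sqrt\theta$ under $\mu$.

By (S2), $\psi_\zeta(v_l)=0$ for every $l$. Consequently

$$E\,\pi(\psi_\zeta)\le E\Phi+\alpha\le C\sqrt\theta.\tag{S6}$$

*Step 3: rounding.* Put $a_1=a/100$. Choose $K_1$ so that the bound in (S5) is at most $a_1w$, and let $S=S_{K_1}$. The constant $K_1$ does not depend on $\theta$. By (S6), $W=\sum_{u\in S}\psi_\zeta(u)$ has mean at most $CK_1\sqrt\theta\,w$.

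The set $D_1=\{u\in S:|\zeta(u)-\zeta_0|>1\}$ has at most $W$ elements. If $|D_1|\le\rho(a_1)w$, then Lemma 1(c), applied to $\zeta-\zeta_0z^*$, gives $\|\zeta_{D_1}\|_1\le3a_1w$. Otherwise $\|\zeta_{D_1}\|_1\le w\le W/\rho(a_1)$. Hence

$$\Gamma:=\|\zeta-\zeta_01_S\|_1\le\|\zeta_{S^c}\|_1+W+3a_1w+W/\rho(a_1).$$

Now fix $\theta$ so small that $E\Gamma\le5a_1w$.

Let $n_i$ be the number of elements of $S$ in block $i$. Choose a word $Z'$, depending only on $S$, with $\|Z'-1_S\|_1=\sum_i|n_i-1|$. The block sums give $\zeta_0\sum_i|n_i-1|\le\Gamma$, so $\|\zeta-\zeta_0Z'\|_1\le2\Gamma$. Comparing norms gives $(1-\zeta_0)w\le2\Gamma$, and therefore $\|\zeta-Z'\|_1\le4\Gamma$.

Since $\zeta+(1-\zeta_0)z^*\in\mathcal C$, we have $\nu(Z')\le6\Gamma$. Let $Z$ be a central word within $2\nu(Z')$ of $Z'$, chosen as a function of $Z'$. Then $E\|\zeta-Z\|_1\le16E\Gamma\le aw$. ∎

### S5 Proof of Theorem 3

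We first show that every nonzero $\Lambda\in V$ satisfying (S1) obeys

$$\operatorname{Ent}(\mu)\ge t(\log w+\eta).\tag{S7}$$

We may assume the hypothesis of Lemma 3. Take $k$, $U$ and $Z$ from that lemma, and put $U'=(u_{k+1},\dots,u_t)$.

For $l\ge k$, the law $\pi_l$ is a conditional mean of $|\zeta|/w$. Hence $E\|\pi_l-Z/w\|_1\le a$. Moreover,

$$\log w-\operatorname{Ent}(\pi_l)\le\sum_u\pi_l(u)\{w\pi_l(u)-1\}_+\le w\|\pi_l\|_\infty\|\pi_l-Z/w\|_1.$$

Put $x_l=2w/(t-l)$. Using (S3) and $\log x\le4x^{1/4}$, we get

$$\log w-h_l\le\min(ax_l,\log x_l)\le2\sqrt a\,x_l^{5/8}.$$

These bounds sum to at most $9\sqrt a\,w$. By exchangeability,

$$\operatorname{Ent}(U'\mid U)+\operatorname{Ent}(U\mid U')=\sum_{l\ge k}h_l+\sum_{l\ge t-k}h_l\ge t\log w-\kappa w/4.$$

Consider the event that at most $\kappa w$ entries of $U'$ lie outside $Z$. Under $\mu$ it has probability at least $1-a/\kappa\ge1/2$. If $U$ and $U'$ are instead independent with the same marginals, Lemma 2 bounds its probability by $e^{-\kappa w}$. By the data processing inequality, the mutual information of $U$ and $U'$ is at least $\kappa w/2-\log2$. Adding it to the two conditional entropies gives $\operatorname{Ent}(\mu)$, and proves (S7).

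Now let $\Lambda\ne0$ be as in the theorem. Put $\Lambda'=\Lambda-\bar\Lambda\chi$, where $\bar\Lambda$ is the mean of $\Lambda$ on $(z^*)^t$. Then $\Lambda'$ satisfies (S1) and agrees with $\Lambda$ on clean tuples. By V2, $\sum_{\mathbf u}\Lambda(\mathbf u)=w^t\Lambda(\emptyset)=0$. So $w^t|\bar\Lambda|$ is at most the mass on clean tuples, and $\|\Lambda\|_1\le2\|\Lambda'\|_1$.

Let $x$ be the share of $\|\Lambda'\|_1$ outside $\mathcal E\cup(z^*)^t$. This union has at most $2e^{\eta t/2}w^t$ elements. Applying (S7) to $\Lambda'$ and splitting the entropy according to membership in the union gives

$$t(\log w+\eta)\le2\log2+\eta t/2+t\log w+xt\log Q.$$

Thus $x\ge\eta/(3q)$ for large $w$, and the theorem follows. ∎

### S6 Proof of Theorem 2

The rational constants $\delta,\tau$ will be chosen in Step 4. Take $\eta$ and $q$ from Theorem 3, with $\eta$ decreased to a rational number and $Q\ge2e/\tau$. Put $p=Q^{4t}$. Both $N^t/t!$ and the number of sets $\sigma$ are at most $(eN/t)^t\le\sqrt p$. In Steps 1–3, assume that $H$ satisfies Theorem 3 and that $b=Hz^*$.

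*Step 1: the regression.* Let $V_0=\{\Lambda\in V:\Lambda(\emptyset)=0\}$, and let $d\le\sqrt p$ be its dimension. Choose $\sigma_1,\dots,\sigma_d$ so that the values $\Delta_j=\Lambda(\sigma_j)$ are coordinates on $V_0$ and

$$\Lambda(\sigma)=\mathbf x(\sigma)^T\Delta,\qquad\|\mathbf x(\sigma)\|_\infty\le2.$$

Such an approximate barycentric spanner [23] is found in time polynomial in $p$. Start from any basis of evaluations and exchange an element whenever a coefficient exceeds 2 in absolute value. Each exchange at least doubles the absolute determinant, and these determinants have polynomial bit length.

Let $\Lambda_0\in V$ satisfy $\Lambda_0(\emptyset)=1$ and $\Lambda_0(\sigma_j)=0$ for all $j$. Put $y=-\Lambda_0$ and $\beta_j^*=\chi(\sigma_j)\in\{0,1\}$. Since $\chi-\Lambda_0\in V_0$,

$$y(\sigma)=\mathbf x(\sigma)^T\beta^*-\chi(\sigma).\tag{S8}$$

The functions $\mathbf x$ and $y$ are computed from $\Psi$, $H$ and $b$ alone. Knowledge of $\beta^*$ reveals $z^*$, by (S8) on singletons.

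Put $L=\lfloor\eta t/4\rfloor$ and $M_j=Q^t2^{j-2L}$ for $0\le j\le L$. Draw independent uniform tuples $\mathbf u_{jl}\in\Omega^t$, standard Cauchy variables $W_{jl}$ and a standard normal error $e$. Define

$$(\mathbf X',Y)=p^2\sum_{j=1}^L\frac1{LM_j}\sum_{l=1}^{M_j}W_{jl}\big(\mathbf x(\mathbf u_{jl}),y(\mathbf u_{jl})\big)+(0,e).$$

Form $\mathbf X$ by appending $p-d$ independent Cauchy covariates of scale $p^2$ to $\mathbf X'$, and extend $\beta^*$ by zeros.

Let $G$ be the law of $\mathbf X$ given that all the tuples are clean. On that event, $Y=\mathbf X^T\beta^*+e$ by (S8). The complementary event has probability at most $Q^{-t}\sum_{j\ge1}M_j\le2^{1-L}$. This is at most $p^{-c}$ for a constant $c>0$, because $L$ is of order $\log p$. So the law of $(\mathbf X,Y)$ lies in $\mathcal N(G,\beta^*,p^{-c})$.

*Step 2: the design is nearly Cauchy.* Write $\Delta=(\Delta',\Delta'')$ with $\Delta'\in\mathbb R^d$. If $\Delta'=0$, then $\mathbf X^T\Delta$ is exactly Cauchy and (2) holds. Otherwise, let $\Lambda\in V_0$ have coordinates $\Delta'$. Let $f=|\Lambda(\mathbf u)|$ for a uniform clean tuple, and let $\bar f=Ef$. Given the tuples, $\mathbf X^T\Delta$ is Cauchy with scale $p^2(R+\|\Delta''\|_1)$, where

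$$R=\sum_{j=1}^L\frac1{LM_j}\sum_{l=1}^{M_j}f_{jl}$$

and the $f_{jl}$ are independent copies of $f$.

Obtain $R'$ from $R$ by deleting the terms with $f_{jl}>LM_j\bar f$, and put $r=ER'$. Summing geometric series gives

$$P(R\ne R')\le E\sum_jM_j\,I\{M_j<f/(L\bar f)\}\le\frac2L$$

and

$$\operatorname{Var}R'\le\frac1{L^2}E\Big[f^2\sum_jM_j^{-1}I\{M_j\ge f/(L\bar f)\}\Big]\le\frac{2\bar f^2}L.$$

By Markov's inequality, at most $N^t/M_0=2^{2L}w^t\le e^{\eta t/2}w^t$ clean tuples have $f>M_0\bar f$. Theorem 3 therefore yields

$$c_0\max\{\bar f,\ \|\Lambda\|_1/N^t\}\le r\le\bar f\le2\|\Delta'\|_1.\tag{S9}$$

Cauchy laws with scales $s'$ and $s$ are within total variation distance $|s'/s-1|$, since their density ratio is at least $\min(s'/s,s/s')$. Hence $\mathbf X^T\Delta$ is within distance

$$E\min\{1,|R-r|/r\}\le\frac2L+\frac1{c_0}\sqrt{\frac2L}\le\frac C{\sqrt{\log p}}$$

of the Cauchy law with scale $s_G(\Delta)=p^2(r+\|\Delta''\|_1)$.

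It remains to check (2). Repeated use of the block sums in V2 gives

$$\|\Delta'\|_\infty\le\sum_{|\sigma|=t}|\Lambda(\sigma)|\le\|\Lambda\|_1/t!\le\sqrt p\,\|\Lambda\|_1/N^t.$$

With (S9) and $d\le\sqrt p$, we obtain $r\ge c_0p^{-3/4}\|\Delta'\|\ge\|\Delta'\|/p$ for large $w$. This gives the lower bound in (2). The upper bound follows from $s_G(\Delta)\le2p^2\|\Delta\|_1$. Thus $G\in\mathcal G_p(C/\sqrt{\log p})$.

*Step 3: a successful estimator finds $z^*$.* Suppose the theorem fails for these $c$ and $C$. For all large $w$, the design $G$ then violates (i) or (ii).

If it violates (i), the indicator of the support of $T$ equals $\beta^*$ with probability greater than $\gamma$.

If it violates (ii), start from $\beta^{(0)}=0$. At stage $j$, apply $T$ to a fresh sample with responses $Y-\mathbf X^T\beta^{(j)}$. Set the last $p-d$ coordinates of the output to zero, and add it to $\beta^{(j)}$ to obtain $\beta^{(j+1)}$. The sample has a law in $\mathcal N(G,\beta^*-\beta^{(j)},p^{-c})$, and zeroing those coordinates cannot increase the error.

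While $1/2\le\|\beta^*-\beta^{(j)}\|\le p^{1/4}$, each stage therefore contracts this distance by $1-\gamma$ with probability greater than $\gamma$. Initially the distance is at most $p^{1/4}$. Put $j_0=\lceil\gamma^{-1}\log p\rceil$. With probability at least $\gamma^{j_0}$, one of $\beta^{(0)},\dots,\beta^{(j_0)}$ rounds to $\beta^*$. This probability is an inverse polynomial in $p$.

Run both procedures polynomially many times, convert each candidate by (S8), and check it against $\Psi$. This finds $z^*$ with probability at least $0.99$.

Only rounded observations are needed. Given the tuples, each data entry is either exactly zero or has density at most $2^{\mathrm{poly}(p)}$. Polynomially many random bits thus generate the rounded samples within total variation distance $2^{-p}$. Steps 1 and 3 take time at most $p^{A'}$ for large $w$, where $A'$ depends only on $A$ and $\gamma$.

*Step 4: contradiction.* Given a formula in $v$ variables with at most one satisfying assignment, pad it to $qw<v+q$ variables using unit clauses. Draw $H$. The vector $Hz^*$ consists of $q$ nonnegative integer vectors, each of length $B$ and sum $w$. It therefore has at most

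$$\binom{w+B}{B}^q\le(2e/\delta)^{2\delta qw}$$

possible values. Try every value as $b$, with time limit $p^{A'}$, skipping those for which $\Lambda_0$ does not exist. Accept only if a satisfying assignment is found.

This algorithm never accepts an unsatisfiable formula. It accepts a uniquely satisfiable one with probability at least $2/3$. Up to a constant factor, its running time is at most

$$2^{\{2\delta\log_2(2e/\delta)+4A'\tau\}qw}.$$

Since $A'$ does not depend on $\delta$ or $\tau$, these constants can be chosen at the outset so that the expression in braces is smaller than the constant $\lambda$ supplied by [16]. This contradicts ETH. ∎
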